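# A Three-Halves Power Law for the Region of Attraction of AC Microgrids with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to logarithmic factors, the worst-case inverter current needed for the region of attraction of an $n$-bus AC Microgrid to fill a fixed fraction of its RMS voltage constraint set. We use the d-q model of Michos and Konstantopoulos, with real Laplacian coupling, ideal constant power loads and comparable capacitances. Let each inverter be limited to $U$ times the peak rated current of one load. For $n$ above a constant multiple of $(U\log U)^{2/3}$, we construct a network and a single load step from zero for which all but a fraction $\exp(-cn/(U\log U)^{2/3})$ of the constraint set collapses under every control, even a centralized one that knows the future. Conversely, on every network and for every fixed bounded load signal, the decentralized tube controller with a large gain $K$ attracts all but a fraction $O(n^{3/2}\log K/K)$, using currents of at most $4K$. The required rating is therefore $n^{3/2+o(1)}$. If the initial phases lie in a fixed arc shorter than a half circle and centred on the reference, a gain independent of $n$ suffices.

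## I. Literature Review

A constant power load (CPL) draws more current as its voltage falls. A Microgrid that feeds such loads can thus be locally stable and still collapse after a large disturbance. For this reason, the size of the region of attraction (RoA) is a central part of any voltage control certificate.

For DC networks with CPLs, inner estimates of the RoA follow from energy functions [2], [3]. Recent decentralized results address the safety of DC Microgrids with impedance and current loads [4], and the small-signal stability of AC grids [5]. Almost global convergence is known for virtual oscillator control, in a model without CPLs [6]. These works give sufficient conditions and do not bound what an arbitrary controller can achieve.

For AC networks with time-varying CPLs, Michos and Konstantopoulos [1] keep each voltage in a tube around a nominal trajectory. Their gain condition involves neither the lines nor the number of buses. Their stability theorem assumes an initial state inside the tube, and its corollary proposes the whole interior of the RMS constraint set $\mathbb V$ as an estimate of the RoA.

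An RMS constraint leaves the phases free, so $\mathbb V$ is a product of annuli. The classical topological obstruction [7] then shows that some point is not attracted (Section VII). It leaves open whether nearly all of $\mathbb V$ can be attracted, as in [6]. This is a question about basin volume, which has been studied for oscillator and swing models [8]–[10]. To our knowledge, no controller-independent volume bound is known for AC networks with CPLs.

This article shows how far the estimate of [1] can be recovered by any change of controller. The contributions are as follows.

- *C1:* We construct a network and a load step from zero for which no control saves a fixed fraction of $\mathbb V$, unless the inverter rating is at least of order $n^{3/2}/\log n$ load currents (Theorem 2). For large $n$, this exceeds the rated demand of the entire Microgrid.
- *C2:* We prove that the feedback law of [1] attains this exponent on every network with comparable capacitances, for each fixed load signal (Theorem 3). Communication, nonlinear feedback and load preview can therefore reduce the worst-case rating by at most a factor $O(\log^2n)$.
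- *C3:* We give a size-independent replacement for the estimate of [1]. Initial phases in $[-\theta,\theta]$, with $\theta<\pi/2$, are attracted with a rating of order $1/\cos\theta$, and this order is optimal (Propositions 2 and 3).

The exponent has a geometric origin. A suitable ring averages $n$ arbitrary phasors onto a closed curve of size $n^{-1/2}$, on which neighbours are $n^{-3/2}$ apart. When the curve crosses the origin, some load sees a voltage of that order. The crossing is a phase slip, as known from superconducting wires [11]. The proof of *C2* adapts the use of a singular functional to bound the measure of colliding vortex trajectories [12], together with Wegner's averaging over a common shift [13].

Sections II and III state the model and the problem. Section IV proves the impossibility result and Section V its converse. Section VI derives the required rating, Section VII gives two small examples, and Section VIII concludes.

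## II. Preliminaries

### A. Notation

A d-q vector is identified with $v_d+\mathrm jv_q\in\mathbb C$, and $v^*$ is its conjugate. Moduli and quotients of vectors are taken entrywise. The diagonal matrix of a vector $a$ is $[a]$, and $\mathbf 1$ is the vector of ones. An unmarked $\|\cdot\|$ is the maximum norm or the operator norm it induces. Differential inequalities hold almost everywhere.

The constants $c>0$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on the parameters $\Delta$ and $\chi$ of Assumption 1. We use the following published result.

**Theorem 1** (Bobkov–Chistyakov [14]). *If $Y_1,\dots,Y_n$ are independent random vectors in $\mathbb R^2$ with bounded densities $f_l$, then the density $f$ of their sum satisfies*
$$(\operatorname{ess\,sup}f)^{-1}\ge e^{-1}\sum_l(\operatorname{ess\,sup}f_l)^{-1}.$$

### B. Network Modelling

In complex notation, the model of [1] is
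$$[C]\dot v=u-\mathrm j\omega[C]v-\mathcal Lv-s/v^*,\qquad v(0)=x. \tag{1}$$
Here $u$ is the injected current, $\omega\ge0$ is the frequency of the common frame, and $\mathcal L$ is the Laplacian of a connected undirected graph with positive weights. The load $s_i=\frac23(P_i-\mathrm jQ_i)$ is a measurable function of time. A solution ends, or *collapses*, when some $v_i$ reaches zero.

**Assumption 1.** *The units are such that the rated voltage is $1$, $|s_i(t)|\le1$ and $1\le C_i\le\chi$. For some $0<\Delta\le1/4$, the constraint set is*
$$\mathbb V=\{x\in\mathbb C^n:\ \big||x_i|-1\big|\le\Delta\text{ for all }i\}.$$

The unit of current is thus the peak current of one load at rated voltage. We write $\mathbb P$ for normalized volume on $\mathbb V$, read as outer measure where necessary.

At an index where $|v_i|$ is maximal, $\operatorname{Re}(v_i^*(\mathcal Lv)_i)\ge0$. Hence, at such an index,
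$$C_i\frac{d}{dt}|v_i|\le\frac{\operatorname{Re}(v_i^*u_i)-\operatorname{Re}s_i}{|v_i|}. \tag{2}$$

## III. Problem Formulation

### A. The tube controller

The feedback law of [1], with a common gain, is
$$u=u^o-K(v-z), \tag{3}$$
where $z$ and $u^o$ are the nominal voltage and current.

**Assumption 2.** *The pair $(z,u^o)$ does not depend on $x$ and satisfies the differential equation in (1) with a constant load $s^o$, where $\|s^o\|\le1$. Moreover, $z_i(t)\in[1/2,3/2]$ and $\|u^o(t)\|\le U^o$.*

The bounded integrator of [1] is designed to produce such a pair. The simplest example is $z=\mathbf 1$ with $u_i^o=\mathrm j\omega C_i+s_i^o$, which uses no line data.

### B. Control Objectives

Fix a network and a load signal.

**Definition 1.** The *viable set* $\mathcal V_U$ consists of the $x\in\mathbb V$ for which some measurable input with $\|u(t)\|\le U$ avoids collapse for all time. The *attracted set* $\mathcal R_K$ consists of the $x\in\mathbb V$ for which (1), (3) never collapses and eventually stays in the tube $\|v-z\|\le7/K$.

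The input in the definition of $\mathcal V_U$ may depend on the whole initial state, the lines and the future load. Thus $\mathcal V_U$ contains the part of $\mathbb V$ attracted by any controller of rating $U$, whatever its target.

If $K\ge4(U^o+1)$, then under (3) the right side of (2) is negative at $|v_i|=2$. Hence $\|v\|\le2$ and $\|u\|\le4K$, so that
$$\mathcal R_K\subseteq\mathcal V_{4K}. \tag{4}$$
Our objectives are an upper bound on $\mathbb P(\mathcal V_U)$ for some network and a matching lower bound on $\mathbb P(\mathcal R_K)$ for all networks.

## IV. Collapse under Every Current-Limited Control

We first build a block of $N$ buses, indexed by $\mathbb Z/N\mathbb Z$, with $C_i=1$. Throughout this section $N$ is sufficiently large. Let $S$ be the cyclic shift, $(Sf)_k=f_{k+1}$, and set
$$\nabla=S-I,\qquad H=2I-S-S^{-1},\qquad m=\frac{\sqrt N}{2\pi},$$
$$W=(I+m^2H)^{-1},\qquad L=N(I-W).$$
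The matrix $W$ is symmetric and stochastic with positive entries, so $L$ is a Laplacian. Physically, $L$ is the Kron reduction of a resistive ring main to which each bus is attached by one lateral line. The matrix $W$ maps the bus voltages to the voltages on the ring.

Put
$$A=100,\qquad r=A/N,\qquad q=A^2/N,\qquad T=A^2/N^2,\qquad \mathcal L=L/T,$$
and consider any load signal with
$$s(t)=0\ \text{ for }t<T,\qquad \operatorname{Re}s_i(t)\ge\tfrac12\ \text{ for all }i\text{ and }t\ge T. \tag{5}$$
In the variable $w(t)=\sqrt Ne^{\mathrm j\omega Tt}v(Tt)$, system (1) becomes
$$\dot w=N(b-w)+\tilde u-qs/w^*,\qquad b=Ww,\qquad w(0)=\sqrt Nx. \tag{6}$$
The load now switches on at $t=1$. The limit $\|u\|\le U$ becomes $\|\tilde u\|\le A^2N^{-3/2}U$.

The first lemma limits how much injected currents can deform the ring voltage $b$.

**Lemma 1.** *All entries of $W$ are at most $2/m$. If $\|W|f|\|\le\phi$, then for $t>0$,*
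$$\|We^{-tL}f\|\le\phi,\qquad \|\nabla We^{-tL}f\|\le\frac{6\pi\phi}{N\sqrt t},\qquad \|LWe^{-tL}f\|\le2\phi\min\{N,1/t\}.$$

*Proof.* The kernel of $W$ is the periodization of $\frac{1-\varrho}{1+\varrho}\varrho^{|k|}$, where $\varrho\in(0,1)$ solves $m^2(1-\varrho)^2=\varrho$. Since $1-\varrho\le1/m$, $\varrho\to1$ and $\varrho^N\to0$, the entries are at most $2/m$. Consecutive entries have a ratio in $[\varrho,1/\varrho]$, so $|\nabla Wf|\le(2/m)W|f|$.

If $X$ is Poisson with mean $\tau$, then
$$\|(S-I)e^{\tau(S-I)}\|\le\mathbb E|X/\tau-1|\le\tau^{-1/2}.$$
The same bound holds for $S^{-1}$. Now $H$ is the product of $S-I$ and $S^{-1}-I$, and $-H$ is their sum. It follows that $\|\nabla e^{-\tau H}\|\le\tau^{-1/2}$ and $\|He^{-\tau H}\|\le1/\tau$.

For $i\ge1$, we have $W^i=\mathbb E\,e^{-m^2\Gamma_iH}$, where $\Gamma_i$ is a sum of $i$ independent standard exponential variables. Therefore
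$$\|\nabla W^i\|\le\frac{\mathbb E\,\Gamma_i^{-1/2}}{m}\le\frac2{m\sqrt i},\qquad \|(I-W)W^i\|=m^2\|HW^{i+1}\|\le\mathbb E\,\Gamma_{i+1}^{-1}=\frac1i.$$
Together with the first paragraph, this gives for all $i\ge0$
$$\|\nabla W^{i+1}f\|\le\frac{3\phi}{m\sqrt{i+1}},\qquad \|(I-W)W^{i+1}f\|\le\frac{2\phi}{i+1}.$$
Finally, $e^{-tL}=\mathbb E\,W^X$ for $X$ Poisson with mean $Nt$, and $\mathbb E(X+1)^{-1}\le\min\{1,1/(Nt)\}$. Averaging over $X$ and applying Jensen's inequality proves the claims. ∎

Next we show that, for a fixed fraction of initial states, $b$ follows the shrinking circle
$$B_k(t)=e^{2-t}e^{2\pi\mathrm jk/N}-1,$$
which crosses the origin at $t=2$. Set $\eta=10^{-3}$.

**Lemma 2.** *There are constants $\eta_1,c_0\in(0,1)$ and sets $\mathcal G_N$ of initial states, with $\mathbb P(\mathcal G_N)\ge c_0$, that have the following property. Let $x\in\mathcal G_N$ and*
$$\dot w^\circ=-Lw^\circ+f,\qquad w^\circ(0)=\sqrt Nx,\qquad \|W|f(t)|\|\le2\eta_1/\log N.$$
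*Then $E=Ww^\circ-B$ satisfies $\|E\|,\ \|\dot E\|,\ N\|\nabla E\|\le\eta$ on $[1/2,3]$.*

*Proof.* Write $\sqrt Nx_k=\sum_p\xi_pe^{2\pi\mathrm jpk/N}$, with $-N/2<p\le N/2$. Let $\xi^\circ_0=-1$, $\xi^\circ_1=e^2$, and $\xi_p^\circ=0$ otherwise. Define
$$\mathcal G_N=\{x:\ |\xi_p-\xi_p^\circ|<\eta_1e^{|p|/20}\text{ for all }p\}.$$

The eigenvalues of $L$ are $\lambda_p=\nu_p/(1+\nu_p/N)$, where $\nu_p=(N/\pi)^2\sin^2(\pi p/N)$. Hence $|p|/5\le\lambda_p\le p^2$ and $\lambda_1\to1$. The free response of the ring is
$$\sum_p\xi_p(1-\lambda_p/N)e^{-\lambda_pt}e^{2\pi\mathrm jpk/N}.$$
Time differentiation multiplies the size of a term by at most $p^2$, and $N\nabla$ multiplies it by at most $2\pi|p|$. For $t\ge1/2$, the free response therefore differs from $B$ by $O(\eta_1)+o(1)$ in all three norms.

The forced response is $\int_0^tWe^{-(t-\tau)L}f\,d\tau$, and its derivative is $Wf-\int_0^tLWe^{-(t-\tau)L}f\,d\tau$. By Lemma 1, it is $O(\eta_1)$ in all three norms. A small $\eta_1$ thus gives the bounds on $E$.

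It remains to bound the volume. The $x_k$ are independent, bounded and rotationally symmetric. By the central limit theorem, any finite family of the $\xi_p$ converges in law to independent circular Gaussians $\gamma_p$ of variance $\mathbb E|x_1|^2\le2$. The product
$$2c_0:=\prod_{p\in\mathbb Z}\Pr\big(|\gamma_p-\xi_p^\circ|<\eta_1e^{|p|/20}\big)$$
is positive, since its factors are positive and their deficits from $1$ are summable. For every $p_0\ge1$, Chebyshev's inequality gives
$$\liminf_N\mathbb P(\mathcal G_N)\ge2c_0-2\eta_1^{-2}\sum_{|p|>p_0}e^{-|p|/10}.$$
Letting $p_0\to\infty$ completes the proof. ∎

The CPL currents become large near the crossing. The next proof shows that they still cannot move the ring enough to prevent a collapse.

**Proposition 1** (Collapse of a Block). *If $x\in\mathcal G_N$, the load satisfies (5), and $\|\tilde u\|\le\eta_1/\log N$, then (6) collapses by time $3$.*

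*Proof.* Suppose that the solution exists on $[0,3]$, and put $h_k=q/|w_k|$. For $t\ge1$,
$$\frac d{dt}|w_k|\le-N|w_k|+N|b_k|+1-\frac{h_k}2. \tag{7}$$

*Step 1: a reference curve.* Let $t_1$ be the first time in $[1,3]$ at which
$$\min_k|b_k|\le4r\quad\text{or}\quad\|Wh\|\ge\eta_1/\log N,$$
and let $t_1=3$ if there is none. Apply Lemma 2 to the signal $f=\tilde u-1_{[1,t_1)}\,qs/w^*$, and write $b^\circ=Ww^\circ$. Then $b^\circ=b$ on $[0,t_1]$. On $[1/2,3]$,
$$\|\dot b^\circ\|\le5,\qquad |b_k^\circ-b_l^\circ|\ge\operatorname{dist}(k,l)/N, \tag{8}$$
where $\operatorname{dist}$ is the cyclic distance.

As long as $\|b-b^\circ\|\le1/N$, the difference $d_k=w_k-b_k^\circ$ satisfies
$$\frac d{dt}|d_k|\le-N|d_k|+7+1_{t\ge1}h_k\qquad(t\ge1/2).$$
Since $|d_k(1/2)|=O(\sqrt N)$, we have $|d_k(1)|<r$. If $|b_k^\circ|\ge4r$ and $r\le|d_k|\le2r$, the right side is at most $-A+7+A/2<0$. Therefore the bounds
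$$|d_k|\le r,\qquad h_k\le\frac{4q}{3|b_k^\circ|} \tag{9}$$
persist from $t=1$ for as long as $|b_k^\circ|\ge4r$ and $\|b-b^\circ\|\le1/N$.

If $k_0$ minimizes $|b_k^\circ|$ at a given time, then (8) gives $|b_k^\circ|\ge\operatorname{dist}(k,k_0)/(2N)$. Summing over any set of buses that satisfy (9) and $|b_k^\circ|\ge4r$, we obtain
$$\sum h_k=O(\log N). \tag{10}$$

*Step 2: the crossing.* Since $|b_k(1)|\ge e-1-\eta$, all buses satisfy $|b_k^\circ|\ge4r$ and (9) on $[1,t_1]$. By (10) and Lemma 1, $\|Wh\|=O(N^{-1/2}\log N)$ there. The second stopping condition is thus not met.

The closed polygon through the points $b_k^\circ(t)$ winds once around the origin at $t=1$, and does not wind around it at $t=3$. At some intermediate time it contains the origin. Its sides are shorter than $18/N$, so a vertex is then closer than $4r$ to the origin. Hence the first stopping condition is met, and $|b_k^\circ(t_1)|=4r$ for some $k$. In particular, $|t_1-2|\le3\eta$.

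For $|i-k|\le A$ and $|t-t_1|\le5r$, we have $|B_i(t)|\le2\eta$. The identities $\dot B_i=-(1+B_i)$ and $(\nabla B)_i=(e^{2\pi\mathrm j/N}-1)(1+B_i)$ then give
$$|\dot b_i^\circ+1|\le3\eta,\qquad |N(\nabla b^\circ)_i-2\pi\mathrm j|\le14\eta.$$
Choose $l$ with $|2\pi(l-k)/N+\operatorname{Im}b_k^\circ(t_1)|\le\pi/N$, so that $|l-k|\le A$. Put $t_2=t_1+\operatorname{Re}b_k^\circ(t_1)$. Then
$$|b_l^\circ(t)-(t_2-t)|\le\pi/N+29\eta r\le r/10\qquad\text{for }|t-t_1|\le5r. \tag{11}$$
Since $|b_l^\circ(t_2)|<4r$, we have $t_1<t_2\le t_1+4r$. Let $J=[t_1,t_2+r]$.

*Step 3: $\|b-b^\circ\|<1/N$ on $J$.* Suppose that equality first holds at $t\in J$. Call bus $i$ *near* if $|b_i^\circ|<4r$ somewhere on $J$. By (8), a near bus has $|b_i^\circ|\le29r$ throughout $J$, and there are $O(1)$ near buses. Each has $|w_i(t_1)|\le30r$, so integration of (7) yields
$$\frac12\int_{t_1}^th_i\,d\tau\le30r+5r(29A+2)=O(1/N).$$
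The other buses satisfy (9) and (10) up to time $t$. Since the entries of $We^{-\tau L}$ are at most $2/m$,
$$\|b(t)-b^\circ(t)\|\le\frac2m\int_{t_1}^t\sum_ih_i\,d\tau=O(N^{-3/2}\log N).$$
This contradicts the choice of $t$.

*Step 4: bus $l$ collapses.* By (9) and (11), $|w_l(t_1)|\le5.1r$. On $[t_1,t_2]$ we have $N|b_l|+1\le4.1A+2<6A$, so (7) gives $|w_l(t_2)|\le6r$.

The inequality of arithmetic and geometric means gives $N|w_l|+h_l/2\ge\sqrt2A$. On $[t_2,t_2+r]$, (7) and (11) therefore imply
$$\frac d{dt}|w_l|\le1.1A+2-\sqrt2A<-29.$$
Hence $|w_l(t_2+r)|<6r-29r<0$, which is impossible. ∎

**Theorem 2** (Volume of the Viable Set). *There are $c_1,c_2>0$, depending only on $\Delta$, with the following property. For every $U\ge2$ and $n\ge c_2(U\log U)^{2/3}$, there are a connected $n$-bus network with $C_i=1$ and a time $T>0$ such that every load signal satisfying Assumption 1 and (5) gives*
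$$\mathbb P(\mathcal V_U)\le\exp\left(-\frac{c_1n}{(U\log U)^{2/3}}\right).$$

*Proof.* Take $N=\lfloor c_2(U\log U)^{2/3}\rfloor$. Choose $c_2$ so large that the preceding results apply and $2A^2N^{-3/2}U\le\eta_1/\log N$. Form $\lfloor n/N\rfloor$ blocks, and connect the blocks and the remaining buses by additional lines.

By (2), $\|v(t)\|\le5/4+Ut$ for every admissible input. The added conductances can therefore be chosen so small that they supply a current of at most $U$ to each bus during $[0,3T]$. Each block then behaves as an isolated block with an input bounded by $2U$.

By Proposition 1, a viable initial state has no block in $\mathcal G_N$. The blocks are independent under $\mathbb P$, so $\mathbb P(\mathcal V_U)\le(1-c_0)^{\lfloor n/N\rfloor}$. ∎

*Remark 1.* One signal satisfying (5) switches all loads from zero to a constant demand. Zero demand belongs to the disturbance set of [1] when the fluctuation bounds are at least the nominal demands. Theorem 2 also bounds every robust RoA whose disturbance class contains a signal of the form (5).

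## V. Region of Attraction of the Tube Controller

We now consider (3) on an arbitrary network, with a fixed load signal. Let $K\ge K_0$, where $K_0$ is sufficiently large in terms of $\Delta,\chi,\omega$ and $U^o$. Set
$$\varepsilon=1/K,\qquad t_*=4\chi,\qquad \kappa=e^{-t_*}/4.$$
In this section, $w(t)=e^{\mathrm j\omega\varepsilon t}v(\varepsilon t)$. It satisfies $\dot w=-Mw+a+g$, where
$$M=[C]^{-1}(I+\varepsilon\mathcal L),\qquad a=e^{\mathrm j\omega\varepsilon t}[C]^{-1}(z+\varepsilon u^o),\qquad g=-\varepsilon[C]^{-1}s/w^*.$$

The matrix $\Pi_t=e^{-tM}$ is nonnegative, with row sums in $[e^{-t},e^{-t/\chi}]$. On $[0,t_*]$ we have $\|a\|\le2$ and $\operatorname{Re}a_k\ge1/(4\chi)$. Split the solution as $w=y+\delta$, with
$$y=\Pi_tx+\mu,\qquad \mu=\int_0^t\Pi_{t-\tau}a\,d\tau,\qquad \delta=\int_0^t\Pi_{t-\tau}g\,d\tau.$$
The drift $\mu$ does not depend on $x$, and
$$\operatorname{Re}\mu_k(t)\ge ct\qquad\text{on }[0,t_*]. \tag{12}$$

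**Lemma 3.** *If the solution exists on $[0,t_*]$ and $\|\delta(t_*)\|\le\kappa$, then $x\in\mathcal R_K$.*

*Proof.* The rotated nominal trajectory has the same decomposition and the same drift, with a load term of norm at most $2\varepsilon t_*$. At the scaled time $t_*$, therefore,
$$\|v-z\|\le3e^{-4}+\kappa+2\varepsilon t_*<1/4.$$
While $\|v-z\|\le1/4$, the true and nominal load currents differ by at most $6$. At an index of maximal error, in scaled time,
$$C_k\frac d{dt}|v_k-z_k|\le-|v_k-z_k|+6\varepsilon.$$
The error thus stays below $1/4$, enters the tube of radius $7\varepsilon$, and remains there. ∎

To measure exposure to the CPL singularity, define
$$\Phi(t)=\varepsilon\int_0^t\Big(\sum_k|w_k|^{-2}+n\max_k|w_k|^{-1}\Big)d\tau.$$
For $0<t\le t_*$, let $G_t$ be the set of $x\in\mathbb V$ whose solution exists on $[0,t]$ with $\Phi(t)<\kappa$. On $G_t$ we have $\|\delta(t)\|\le\kappa/n$. In particular, $G_{t_*}\subseteq\mathcal R_K$.

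**Lemma 4.** *Let $x\in G_t$.*

1. *For every $k$, $|w_k(t)|\ge\rho_t:=c(\varepsilon t)^{3/2}/n$.*
2. *If $x'=x+\zeta\mathbf 1\in G_t$, with $\zeta\in\mathbb C$, has solution $w'$, then $|w'_k(t)-w_k(t)|\ge2\kappa|\zeta|$.*

*Proof.* 1) The matrix $M$ is self-adjoint and positive for the norm $\|f\|_C^2=\sum_kC_k|f_k|^2$. Pairing $\dot\delta+M\delta=g$ with $\dot\delta$, and using $\delta(0)=0$, gives
$$\int_0^t\|\dot\delta\|_C^2\,d\tau\le\int_0^t\|g\|_C^2\,d\tau\le\varepsilon\Phi(t)\le\varepsilon.$$
Let $0<\ell\le t/2$ and $\tau\in[t-\ell,t]$. Then $\|\delta(t)-\delta(\tau)\|\le\sqrt{\varepsilon\ell}$.

By the spectral theorem,
$$\|\Pi_{\sigma+\ell}-\Pi_\sigma\|_C\le\min\{1,\ell/\sigma\}\le(\ell/\sigma)^{3/4}.$$
Applying this to both terms of $y$ gives $\|y(t)-y(\tau)\|\lesssim\sqrt n(\ell/t)^{3/4}$. For $\ell=c\varepsilon^2t^3/n^2$ with $c$ small, this difference is also at most $\sqrt{\varepsilon\ell}$. Consequently,
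$$\frac19>\Phi(t)\ge\frac{\varepsilon\ell}{\big(|w_k(t)|+2\sqrt{\varepsilon\ell}\big)^2},$$
and so $|w_k(t)|\ge\sqrt{\varepsilon\ell}$.

2) With primes denoting the quantities of the second solution,
$$|g_k-g_k'|\le\frac{\varepsilon|w_k-w_k'|}{|w_k||w_k'|}\le\tfrac12(\dot\Phi+\dot\Phi')\|w-w'\|.$$
Grönwall's inequality gives $\|\delta-\delta'\|\le(e^\kappa-1)|\zeta|\le2\kappa|\zeta|$. On the other hand, $|y_k'-y_k|\ge e^{-t_*}|\zeta|=4\kappa|\zeta|$. ∎

The next two lemmas bound the volume of initial states for which a given voltage is small. The first treats the linear part.

**Lemma 5.** *Let $X_l$ be independent and uniform on an annulus $\big||X|-1\big|\le\Delta'$, with $\Delta\le\Delta'\le1/2$. Let $\beta_l$ be real, with $\sigma^2=\sum_l\beta_l^2>0$. Then $Y=\sum_l\beta_lX_l$ has a density satisfying $f_Y(\xi)\lesssim\min\{\sigma^{-2},|\xi|^{-2}\}$.*

*Proof.* Theorem 1 gives the bound $\sigma^{-2}$, which suffices when $|\xi|\le4\sigma$.

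Suppose that $|\xi|>4\sigma$. Split the sum as $Y=Y_1+Y_2$ so that the squared weights of $Y_1$ total at least $\sigma^2/3$, and either the same holds for $Y_2$ or $Y_1$ is a single term. Then
$$f_Y(\xi)\le(\sup f_{Y_1})\Pr(|Y_2|\ge|\xi|/2)+(\sup f_{Y_2})\Pr(|Y_1|\ge|\xi|/2).$$
In the single-term case the second summand is absent, because $|Y_1|\le3\sigma/2$. Theorem 1 and Chebyshev's inequality bound each remaining summand by $O(|\xi|^{-2})$. ∎

**Lemma 6.** *Let $D(t)=\min\{n,t^{-2}\}$. For all $k$, $\rho>0$ and $0<t\le t_*$, the set $\mathcal S=\{x\in G_t:|w_k(t)|\le\rho\}$ satisfies $\mathbb P(\mathcal S)\lesssim D(t)\rho^2$.*

*Proof.* Let $\mathbb V'$ be defined like $\mathbb V$, with half-width $\Delta(1+1/n)$. Then
$$\operatorname{vol}\mathbb V'=(1+1/n)^n\operatorname{vol}\mathbb V\le e\operatorname{vol}\mathbb V.$$
We first claim that, for every $R>0$,
$$\operatorname{vol}\{x\in\mathbb V':|y_k(t)|\le R\}\lesssim D(t)R^2\operatorname{vol}\mathbb V. \tag{13}$$
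The squared entries in a row of $\Pi_t$ total at least $e^{-2t_*}/n$, so Lemma 5 gives the factor $nR^2$. If $R\le|\mu_k|/2$, then Lemma 5 and (12) give the factor $R^2/t^2$. Otherwise $R^2/t^2$ is bounded below, and that bound is trivial.

If $\rho\ge1/n$, then $|y_k(t)|\le2\rho$ on $\mathcal S$, and (13) proves the lemma.

Let $\rho<1/n$. For $x\in\mathcal S$ and $|\zeta|\le\Delta/n$, the point $x+\zeta\mathbf 1$ belongs to
$$\mathcal S'=\{x'\in\mathbb V':|y_k(t)|\le3/n\}.$$
For fixed $x'$, the set of $\zeta$ with $x'-\zeta\mathbf 1\in\mathcal S$ has diameter at most $\rho/\kappa$, by Lemma 4. Fubini's theorem and (13) now give
$$\frac{\pi\Delta^2}{n^2}\operatorname{vol}\mathcal S\le\frac{\pi\rho^2}{\kappa^2}\operatorname{vol}\mathcal S'\lesssim\frac{D(t)\rho^2}{n^2}\operatorname{vol}\mathbb V.\qquad∎$$

**Theorem 3** (Volume of the Attracted Set). *Let Assumptions 1 and 2 hold and let $K\ge K_0$. For every $n$-bus network and every fixed load signal,*
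$$\mathbb P(\mathcal R_K)\ge1-c_3\frac{n^{3/2}\log K}{K},$$
*where $c_3$ depends only on $\Delta$ and $\chi$.*

*Proof.* We may assume $n\le K$, since otherwise the bound is trivial. Integrate the tail bound of Lemma 6. With the cutoff $\rho_t$ of Lemma 4, this gives
$$\mathbb E\big[1_{G_t}|w_k|^{-2}\big]\lesssim1+\int_1^{\rho_t^{-2}}\frac{D(t)}\lambda\,d\lambda\lesssim D(t)(\log K+|\log t|).$$
With a union bound over $k$, it gives
$$\mathbb E\big[1_{G_t}\max_k|w_k|^{-1}\big]\lesssim\int_0^\infty\min\Big\{1,\frac{nD(t)}{\lambda^2}\Big\}d\lambda\lesssim\sqrt{nD(t)}.$$

Let $x\in\mathbb V\setminus G_{t_*}$ and $\tau=\sup\{t:x\in G_t\}>0$. As $t\uparrow\tau$, the solution stays bounded and, by Lemma 4, every component stays away from zero. It therefore extends beyond $\tau$, and $\Phi(\tau)=\kappa$. Thus
$$\begin{aligned}
\kappa\,\mathbb P(\mathbb V\setminus G_{t_*})&\le\int_0^{t_*}\mathbb E\big[1_{G_t}\dot\Phi\big]dt\\
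&\lesssim\varepsilon n\int_0^{t_*}\Big(D(t)(\log K+|\log t|)+\sqrt{nD(t)}\Big)dt\\
&\lesssim\varepsilon n^{3/2}\log K,
\end{aligned}$$
where the last integral is split at $t=n^{-1/2}$. The result follows from $G_{t_*}\subseteq\mathcal R_K$. ∎

## VI. Required Rating of the Inverters

Fix $\alpha\in(0,1)$. Let $U_\alpha(n)$ be the infimum of the ratings $U\ge2$ such that $\mathbb P(\mathcal V_U)\ge\alpha$ for every $n$-bus network and load signal satisfying Assumption 1. Define $K_\alpha(n)$ in the same way from $\mathcal R_K$, with $K\ge K_0$ and $z=\mathbf 1$.

**Corollary 1** (Three-Halves Law). *There is $c_\alpha>0$, depending only on $\alpha,\Delta$ and $\chi$, such that for all large $n$,*
$$c_\alpha\frac{n^{3/2}}{\log n}\le U_\alpha(n)\le4K_\alpha(n)\le\frac{n^{3/2}\log n}{c_\alpha}.$$

*Proof.* If $2\le U\le c_\alpha n^{3/2}/\log n$, then $U\log U\le\frac32c_\alpha n^{3/2}$. For small $c_\alpha$, Theorem 2 applies and gives $\mathbb P(\mathcal V_U)<\alpha$. The middle inequality follows from (4), and the last from Theorem 3. ∎

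The dependence on $n$ disappears if the initial phases are restricted.

**Proposition 2** (Phase Sectors). *Let Assumptions 1 and 2 hold, and let $0\le\theta<\pi/2$ and $K\ge K_0/\cos\theta$. On every network and for every load signal,*
$$\{x\in\mathbb V:\ |\arg x_i|\le\theta\text{ for all }i\}\subseteq\mathcal R_K.$$

*Proof.* By (12) and the nonnegativity of $\Pi_t$, we have $\operatorname{Re}y_k\ge c(\cos\theta+t)$ on $[0,t_*]$. As long as $\min_k|w_k|\ge\frac c2\cos\theta$,
$$\|\delta(t)\|\le\frac{2\varepsilon t}{c\cos\theta}\le\min\{ct,\kappa\},$$
because $K_0$ is large. This implies $\operatorname{Re}w_k\ge c\cos\theta$, so the estimate persists up to $t_*$. Lemma 3 completes the proof. ∎

## VII. Illustrative Examples

### A. Two buses in opposition

Two buses with constant loads already show that Proposition 2 has the right order for all controllers.

**Proposition 3.** *Let $n=2$, $C_1=C_2=1$, $U\ge1$ and $\operatorname{Re}s_i\ge s_0>0$. Put $\rho=s_0/(4U)$. If the line conductance $\gamma$ is sufficiently large, then no $x\in\mathbb V$ with $|x_1+x_2|\le\rho/2$ belongs to $\mathcal V_U$.*

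*Proof.* Let $F=U+1/\rho$ and $t_0=\rho/(4F)$. While both $|v_i|\ge\rho$ and $t\le t_0$,
$$|v_1+v_2|\le\rho/2+2Ft\le\rho,\qquad |v_1-v_2|\le3e^{-2\gamma t}+F/\gamma.$$
For large $\gamma$, these bounds would force $|v_1(t_0)|<\rho$. Hence some $|v_i|$ reaches $\rho$ before $t_0$, and at that time $\|v\|\le2\rho$. From then on, (2) gives $\frac d{dt}\|v\|\le U-s_0/(2\rho)=-U$ until collapse. ∎

Taking $x=(e^{\mathrm j\theta},e^{-\mathrm j\theta})$ shows that no rating $1\le U\le s_0/(16\cos\theta)$ serves the sector of Proposition 2 on all networks. For $\theta\ge\pi/2$, no finite rating does.

### B. The parameters of the original study

Take any network of identical buses, with the values $K=5.53$ S, $P=600$ W, $Q=500$ var and $z=110$ V from [1]. Let the true load equal the nominal load. If all buses start at the same voltage, the lines carry no current and the dynamics are scalar.

Here $|s|<521$ VA. On the disc $|v-110|\le100$ V,
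$$C\frac d{dt}|v-110|\le-\Big(5.53-\frac{521}{1100}\Big)|v-110|,$$
so the interior of the disc is invariant.

Suppose that every point of the circle $|v|=110$ V were attracted to the tube of [1], which has radius $\sqrt2$ V. By compactness, the flow would carry the whole circle into the disc in finite time without meeting the origin. This would change its winding number, which is impossible. The estimate $\operatorname{int}(\mathbb V)$ therefore fails at these parameters, by the argument of [7]. The stability theorem of [1], which starts inside the tube, is not contradicted.

## VIII. Conclusions

In the model of [1], attracting a fixed fraction of the RMS constraint set, on every network and for each admissible load signal, requires an inverter rating of $n^{3/2+o(1)}$ load currents. The decentralized tube controller attains this exponent, and no other controller improves it. A size-independent guarantee is recovered when the initial phases lie in a fixed arc, shorter than a half circle, around the reference.

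The bounds differ by a factor $\log^2n$, and the constants have not been optimized for networks of practical size. The lower bound uses stiff lines, a load step from zero, and the ideal CPL law at low voltage. We have not proved it for loads that are constant from the initial time. In Theorem 3, the exceptional set may depend on the load signal, whereas the sector of Proposition 2 serves all signals at once. Removing these restrictions and including line dynamics are left for future work.
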